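\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Nh}{\widehat{\mathbf{N}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\e}{\mathrm{e}}

\title{A Counting Proof of Uniform Convergence for\\ Fourier-Learned Relative Positional Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem on FourierLearner-Transformers (FLTs), due to Choromanski et al. The theorem says that $O(c^2\varepsilon^{-2}\log(L/\delta))$ random features approximate every entry of an $L\times L$ relative positional encoding mask within $\varepsilon$, with probability greater than $1-\delta$, where $c$ bounds the importance weights. The original proof separates real and imaginary parts and cites Hoeffding's inequality. Ours is a stripped-down form of the classical moment method: it expands one power of the complex error, counts the terms that survive, and applies Markov's inequality. It needs no concentration theorem, moment generating function or symmetrization. Summing the same expansion over all powers also recovers the explicit tail bound of the original proof, with the prefactor halved.
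\end{abstract}

\section{INTRODUCTION}

Attention in Transformers takes time quadratic in the number $L$ of tokens. Performers \cite{performer} make it linear by working with a low-rank factorization of the attention matrix. Relative positional encodings (RPEs) are an obstacle to this approach, because they add an $L\times L$ mask to the attention logits.

Choromanski et al.\ \cite{flt} overcame this obstacle with FourierLearner-Transformers (FLTs), which replace the mask by a random matrix of rank at most $r$ built from sampled frequencies. Their main theoretical result \cite[Theorem 4.2]{flt} is that a number of frequencies logarithmic in $L$ suffices to approximate all entries at once.

Their proof is brief because its difficulty lies in a citation. In fact, already for $L=1$ the theorem contains Hoeffding's inequality for i.i.d.\ variables, up to constants (Appendix \ref{app:discussion}). We therefore compare proofs with their concentration step written out.

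In this paper, we replace that step, together with the reduction to real variables, by one count of words. The paper contains the following.
\begin{itemize}
\item We prove the theorem of \cite{flt} under its original hypotheses, using only independence, counting, Markov's inequality and a union bound (Theorem \ref{thm:main}). The complete proof is in Appendix \ref{app:main}.
\item We show that the same expansion gives the tail bound $2L^2\e^{-r\varepsilon^2/(4c^2)}$, where the proof in \cite{flt} gives $4L^2\e^{-r\varepsilon^2/(4c^2)}$ (Theorem \ref{thm:constant}). This addition is not needed for the main theorem.
\item We observe that the counting proof also allows limited independence and unbounded importance weights (Appendix \ref{app:discussion}).
\end{itemize}

\section{RELATED WORKS}
\label{sec:related}

\paragraph{Random Fourier features.}
Rahimi and Recht \cite{rr} introduced these features and controlled their pointwise error by Hoeffding's inequality \cite{hoeffding}. Sharper bounds over compact domains appear in \cite{ss,sz}, and a more recent Fourier construction for RPEs appears in \cite{relflex}. The estimator we study, its unbiasedness and the union bound over entries are all taken from \cite{flt}. We know of no other published proof of the FLT theorem itself.

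\paragraph{Elementary proofs of concentration.}
Mulzer \cite{mulzer} surveys five proofs of Chernoff's bound. A common shortcut replaces Hoeffding's lemma by a quadratic bound on the exponential, as in a proof that Levchenko \cite{levchenko} attributes to Vu. Kuszmaul \cite{kuszmaul} gives a combinatorial proof that, like ours, trades constants for simplicity. These arguments concern real variables.

\paragraph{The moment method.}
This is the closest earlier work. Discarding the terms of an even moment in which some index occurs only once is a classical idea, and so is the observation that the remaining terms have few distinct indices; see Tao \cite[Sec.~2.1]{tao} and the bound that Hsu \cite{hsu} attributes to Kannan. Even moments are also the standard tool under limited independence \cite{br,sss}. Our moment estimate is a form of the Marcinkiewicz--Zygmund inequality \cite{mz}, and we claim no novelty for it or for the method. The simplification lies in using one crude count, valid for all parameters, directly on the complex error.

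\paragraph{Vector-valued concentration.}
The hyperbolic cosine inequality behind Theorem \ref{thm:constant} goes back to Pinelis and Sakhanenko \cite{ps}. Pinelis \cite[Sec.~3]{pinelis} proves a martingale version by differentiating the norm twice. We derive the case we need from the word expansion.

\section{PRELIMINARIES}
\label{sec:prelim}

\paragraph{RPE masks and their estimator.}
Write $[n]=\{1,\dots,n\}$ and $\mathbf{i}=\sqrt{-1}$. Let $f:\R^\ell\to\R$ have Fourier Transform $g:\R^\ell\to\mathbb{C}$, so that
\begin{equation}
\label{eq:inversion}
f(\mathbf{x})=\int_{\R^\ell}\e^{2\pi\mathbf{i}\mathbf{x}^\top\bxi}g(\bxi)\,\mathrm{d}\bxi
\qquad(\mathbf{x}\in\R^\ell).
\end{equation}
Let $p$ be a probability density on $\R^\ell$ such that $c=\||g|/p\|_\infty$ is finite, with the convention $0/0=0$. We assume $c>0$, since otherwise both matrices below vanish.

\begin{definition}[Mask and FLT estimator \cite{flt}]
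\label{def:flt}
Given positions $\br_1,\dots,\br_L\in\R^\ell$ and independent samples $\bxi_1,\dots,\bxi_r$ from $p$, define the $L\times L$ matrices $\N$ and $\Nh$ by
\[
\N_{ij}=f(\br_i-\br_j),
\qquad
\Nh_{ij}=\frac1r\sum_{t=1}^r \e^{2\pi\mathbf{i}(\br_i-\br_j)^\top\bxi_t}\,\frac{g(\bxi_t)}{p(\bxi_t)}.
\]
The approximation error is $\|\N-\Nh\|_{\max}=\max_{i,j}|\N_{ij}-\Nh_{ij}|$.
\end{definition}

\noindent\underline{\textit{Discussions.}}
The matrix $\Nh$ is the product $\N_1\N_2^\top$ of the two feature matrices of \cite{flt}. Its entries are complex, and we bound the full modulus of the error. We do not assume that $\N$ is symmetric or positive definite. Eq.~\eqref{eq:inversion} is the sense in which \cite{flt} uses the hypothesis that $g$ is the Fourier Transform of $f$. Since $|g|\le cp$ makes $g$ integrable, it holds for instance whenever $f$ is continuous and integrable.

\section{METHOD}

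\subsection{Uniform convergence by counting}

The following is \cite[Theorem 4.2]{flt}, with a value supplied for its unspecified constant.

\begin{theorem}[Uniform convergence and sample complexity]
\label{thm:main}
Let $\varepsilon,\delta>0$, and let $k$ be the least positive integer with $2^k\ge L^2/\delta$. If $r\ge 32c^2k/\varepsilon^2$, then
\[
\Prob\left(\|\N-\Nh\|_{\max}\le\varepsilon\right)>1-\delta.
\]
\end{theorem}

For $\delta\le1$ and $L/\delta\ge2$ we have $\log_2(L/\delta)\le k\le3\log_2(L/\delta)$. The threshold for $r$ is thus $\Theta\bigl(\frac{c^2}{\varepsilon^2}\log\frac L\delta\bigr)$, as in the original statement.\footnote{The case $\delta>1$ is vacuous. As for the feature count chosen in \cite{flt}, the $\Theta$-notation presumes that $L/\delta$ stays away from $1$, and it describes a sufficient number of features.}

\paragraph{Idea of the proof.}
The $2k$-th moment of the error in one entry is an average over all words of length $2k$ in the alphabet $[r]$. A word contributes only if each of its letters is repeated. Then half of its positions are copies of the other half, so such words form a fraction less than $(4k/r)^k$ of all words.

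\subsection{Explicit constants}

The statement in \cite{flt} specifies no constant, but its proof takes $r=4c^2\varepsilon^{-2}\ln(4L^2/\delta)$, and the constant in Theorem \ref{thm:main} is larger. This loss disappears if we sum over words of all even lengths.

\begin{theorem}[Explicit tail bound]
\label{thm:constant}
For all $r\ge1$ and $\varepsilon>0$,
\[
\Prob\left(\|\N-\Nh\|_{\max}>\varepsilon\right)<2L^2\e^{-r\varepsilon^2/(4c^2)}.
\]
\end{theorem}

Hence the conclusion of Theorem \ref{thm:main} already holds for $r\ge4c^2\varepsilon^{-2}\ln(2L^2/\delta)$. Both theorems are proved in Appendix \ref{app:proofs}.

\subsection{Comparisons with other proofs}

Table \ref{tab:compare} lists what each approach from Sec.~\ref{sec:related} must establish to reach Theorem \ref{thm:main}. Our argument has no auxiliary lemma, case distinction or analytic estimate. The saving is in the complete argument: a reader who takes Hoeffding's inequality for granted will not find ours shorter than that of \cite{flt}.

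\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of a complete proof}, apart from unbiasedness, Markov's inequality and the union bound over entries.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{0.25\linewidth}cp{0.50\linewidth}@{}}
\toprule
Approach & Re/Im split & Further steps\\
\midrule
Original \cite{flt,hoeffding} & yes & Exponential moments; Hoeffding's lemma (convexity and a second-derivative bound); choice of exponent\\
Quadratic bound \cite{levchenko} & yes & Exponential moments; a Taylor estimate on a restricted range; choice of exponent within that range\\
Combinatorial \cite{kuszmaul} & yes & Maximal inequality; stopping times; tail bound for geometric variables; grouping\\
Hilbert space \cite{pinelis} & no & Differential inequality for $\cosh$ of a norm; supermartingale; choice of exponent\\
Textbook moments \cite{tao} & avoidable & Expansion; one count for each number of distinct indices; Stirling's formula; geometric series\\
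\midrule
Appendix \ref{app:main} & no & Expansion; one count\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSIONS}

The uniform convergence theorem for FLTs follows from the fact that fewer than $(4rk)^k$ words of length $2k$ over $r$ letters repeat every letter they use. The resulting proof is self-contained and treats complex entries directly. Its expansion also gives an explicit bound slightly better than the original one.

\begin{thebibliography}{99}
\small

\bibitem{br} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. In \emph{FOCS}, 1994.

\bibitem{flt} K.~M.~Choromanski, S.~Li, V.~Likhosherstov, A.~Dubey, S.~Luo, D.~He, Y.~Yang, T.~Sarlos, T.~Weingarten, and A.~Weller. Learning a Fourier Transform for linear relative positional encodings in Transformers. In \emph{AISTATS}, 2024. arXiv:2302.01925.

\bibitem{performer} K.~Choromanski et al. Rethinking attention with Performers. In \emph{ICLR}, 2021.

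\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{hsu} D.~Hsu. Moment bound for sums of random variables. Notes for COMS 4995-1, Columbia University, 2020.

\bibitem{relflex} B.~Kim, A.~Sehanobish, A.~Dubey, M.~Oh, and K.~Choromanski. RelFlexformer: Efficient attention 3D-Transformers for integrable relative positional encodings. arXiv:2605.10706, 2026.

\bibitem{kuszmaul} W.~Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

\bibitem{levchenko} K.~Levchenko. Chernoff bound. \url{https://cseweb.ucsd.edu/~klevchen/techniques/chernoff.pdf}.

\bibitem{mz} J.~Marcinkiewicz and A.~Zygmund. Sur les fonctions ind\'ependantes. \emph{Fund. Math.}, 29, 1937.

\bibitem{mulzer} W.~Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

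\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994. arXiv:1208.2200.

\bibitem{ps} I.~Pinelis and A.~Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30, 1985.

\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem{sss} J.~P.~Schmidt, A.~Siegel, and A.~Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.}, 8, 1995.

\bibitem{sz} B.~K.~Sriperumbudur and Z.~Szab\'o. Optimal rates for random Fourier features. arXiv:1506.02155, 2015.

\bibitem{ss} D.~J.~Sutherland and J.~Schneider. On the error of random Fourier features. arXiv:1506.02785, 2015.

\bibitem{tao} T.~Tao. \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.

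\end{thebibliography}

\appendix

\section{PROOFS OF THE THEORETICAL RESULTS}
\label{app:proofs}

Each theorem is repeated above its proof. The setting throughout is that of Sec.~\ref{sec:prelim}.

\subsection{Uniform convergence by counting}
\label{app:main}

\begin{theorem}[Theorem \ref{thm:main} restated]
Let $\varepsilon,\delta>0$, and let $k$ be the least positive integer with $2^k\ge L^2/\delta$. If $r\ge 32c^2k/\varepsilon^2$, then $\Prob(\|\N-\Nh\|_{\max}\le\varepsilon)>1-\delta$.
\end{theorem}

\begin{proof}
Fix $i,j\in[L]$ and put
\[
Z_t=\e^{2\pi\mathbf{i}(\br_i-\br_j)^\top\bxi_t}\frac{g(\bxi_t)}{p(\bxi_t)},
\qquad X_t=Z_t-\N_{ij},
\qquad S=\sum_{t=1}^rX_t=r(\Nh_{ij}-\N_{ij}).
\]
We have $|Z_t|\le c$ almost surely, and $\E Z_t=\N_{ij}$ by Eq.~\eqref{eq:inversion}. So the $X_t$ are independent, with $\E X_t=0$ and $|X_t|\le2c$. Expanding $|S|^{2k}=S^k\overline{S}^{\,k}$ gives a sum over words:
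\begin{equation}
\label{eq:words}
\E|S|^{2k}=\sum_{w\in[r]^{2k}}\E\left[X_{w_1}\cdots X_{w_k}\,\overline{X_{w_{k+1}}}\cdots\overline{X_{w_{2k}}}\right].
\end{equation}

If some letter occurs exactly once in $w$, its factor has mean zero and is independent of the others, so the term vanishes. Any other word has at most $k$ distinct letters, so we can mark $k$ of its positions that between them show all its letters. The word is then determined by
\begin{itemize}
\item the set of marked positions (fewer than $2^{2k}$ choices),
\item the letters in those positions ($r^k$ choices), and
\item for each unmarked position, a marked position that it copies ($k^k$ choices).
\end{itemize}
Thus fewer than $(4rk)^k$ terms survive, each of modulus at most $(2c)^{2k}$. By Markov's inequality,
\[
\Prob(|S|>r\varepsilon)\le\frac{\E|S|^{2k}}{(r\varepsilon)^{2k}}
<\left(\frac{16c^2k}{r\varepsilon^2}\right)^{k}\le2^{-k}\le\frac{\delta}{L^2}.
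\]
Summing over the $L^2$ pairs $(i,j)$ proves the theorem.
\end{proof}

\subsection{Explicit constants}

\begin{theorem}[Theorem \ref{thm:constant} restated]
For all $r\ge1$ and $\varepsilon>0$, we have $\Prob(\|\N-\Nh\|_{\max}>\varepsilon)<2L^2\e^{-r\varepsilon^2/(4c^2)}$.
\end{theorem}

\begin{proof}
Keep the notation above, and put $m_n=\E|X_1|^n$, with $m_0=1$. Since $m_2=\E|Z_1|^2-|\N_{ij}|^2\le c^2$, we have $m_n\le(2c)^{n-2}m_2\le(2c)^n/4$ for $n\ge2$.

In Eq.~\eqref{eq:words}, exactly $(2k)!/(n_1!\cdots n_r!)$ words have letter counts $n_1,\dots,n_r$. The term of such a word vanishes if some $n_t=1$. Otherwise, by independence, its modulus is at most $m_{n_1}\cdots m_{n_r}$. Let $\lambda>0$ and $u=2c\lambda$. Multiplying by $\lambda^{2k}/(2k)!$ and summing over all $k\ge0$ gives
\[
\E\cosh(\lambda|S|)
\le\sum_{\substack{n_1,\dots,n_r\in\{0,2,3,\dots\}\\ n_1+\dots+n_r\text{ even}}}\ \prod_{t=1}^r\frac{\lambda^{n_t}m_{n_t}}{n_t!}
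\le\Bigl(1+\sum_{n\ge2}\frac{\lambda^nm_n}{n!}\Bigr)^{r}
\le\Bigl(1+\frac{\e^u-1-u}{4}\Bigr)^{r}.
\]
All terms are nonnegative, which justifies rearranging the series and dropping the parity condition. Next, $1-u\le\e^{-u}$ gives
\[
1+\frac{\e^u-1-u}{4}\le\frac{\e^u+2+\e^{-u}}{4}=\cosh^2(c\lambda)\le\e^{c^2\lambda^2}.
\]
The last step is $\cosh x\le\e^{x^2/2}$, which holds term by term because $(2n)!\ge2^nn!$. By Markov's inequality and $\cosh x>\e^x/2$,
\[
\Prob(|S|>r\varepsilon)\le\frac{\E\cosh(\lambda|S|)}{\cosh(\lambda r\varepsilon)}<2\e^{rc^2\lambda^2-\lambda r\varepsilon}.
\]
Take $\lambda=\varepsilon/(2c^2)$ and sum over the $L^2$ pairs $(i,j)$.
\end{proof}

\subsection{Discussions on the proofs}
\label{app:discussion}

\paragraph{Every proof must establish concentration.}
Let $Y$ be any bounded real random variable, and let $p$ be the standard Gaussian density on $\R$. For $\xi\sim p$, the law of $|\xi|$ is continuous, so the quantile transform gives a bounded Borel function $h$ such that $h(|\xi|)$ has the law of $Y$. The function $g(\xi)=h(|\xi|)p(\xi)$ is real, even, integrable and square integrable. It is therefore the Fourier Transform of the real, square integrable function $f$ defined by Eq.~\eqref{eq:inversion}, and $c=\|Y\|_\infty$. For $L=1$, the entry $\Nh_{11}$ is the mean of $r$ independent copies of $Y$, while $\N_{11}=\E Y$. So the FLT theorem implies Hoeffding's inequality for i.i.d.\ variables, up to constants.

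\paragraph{Limited independence.}
Each term of Eq.~\eqref{eq:words} involves at most $2k$ frequencies. Theorem \ref{thm:main} and its proof therefore remain valid when $\bxi_1,\dots,\bxi_r$ each have density $p$ but are only $2k$-wise independent.

\paragraph{Unbounded weights.}
Keep Eq.~\eqref{eq:inversion}, and suppose that $p>0$ wherever $g\ne0$. Theorem \ref{thm:main} then holds with $c$ replaced by
\[
c_k=\Bigl(\E_{\bxi\sim p}\,|g(\bxi)/p(\bxi)|^{2k}\Bigr)^{1/(2k)}\le c
\]
whenever $c_k$ is finite, even if $c$ is not. Indeed, $|\N_{ij}|\le\E|Z_t|\le c_k$, so $(\E|X_t|^{2k})^{1/(2k)}\le2c_k$ by Minkowski's inequality. By H\"older's inequality, each term of Eq.~\eqref{eq:words} has modulus at most $(2c_k)^{2k}$, and this is the only use that the proof makes of boundedness.

\end{document}
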